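# A Short Proof That the Canadian Traveler Problem with Path Dependencies Is NP-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Canadian Traveler Problem (CTP), an agent must cross a graph with randomly blocked edges at minimum expected cost. Zarchy showed that the problem is NP-hard on disjoint-path graphs when a Bayesian network correlates edges of the same path. We give a simpler proof, by reduction from graph 3-coloring. It uses two paths, the weights 0, 1 and 2, and a two-layer network driven by fair coins. The analysis is a count of equally likely outcomes. The same count shows that computing the optimal cost is #P-hard.

## 1 Introduction

A courier who finds the first few streets of a shortcut clear may take this as evidence about the streets further on. If the evidence is good, the shortcut is worth trying. If it is misleading, the courier pays for driving in and for driving back out.

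The *Canadian Traveler Problem* of Papadimitriou and Yannakakis [7] models travel when some roads may be closed. With independent closures, it is solvable in polynomial time on graphs made of disjoint paths [1]. Zarchy [8, Section 3.3] showed that it becomes NP-hard once edges of the same path may depend on each other. This variant is called CTP-PATH-DEP.

In this work we prove that theorem with a smaller construction and a shorter analysis. The only outside fact the proof needs is the NP-hardness of 3-coloring.

Section 2 defines the problem and reviews earlier work. Section 3 gives the proof and two consequences. Section 4 summarizes.

## 2 Background

### 2.1 The Canadian Traveler Problem

An instance is a tuple $I=(G,W,w,s,t)$. Here $G$ is an undirected graph with source $s$ and target $t$, and $w$ gives each edge a nonnegative weight. The Bayesian network $W$, specified by conditional probability tables, has one binary node per edge. That node says whether the edge is *open* or *blocked*.

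The statuses are drawn once from $W$ and then stay fixed. The agent starts at $s$ and sees the status of every edge incident to a vertex it visits. It may traverse open edges, paying the weight at each traversal. The trip ends at $t$.

A *policy* chooses each move from the history observed so far. We write $C^*$ for the minimum expected cost of a policy that reaches $t$. A randomized policy is a mixture of deterministic ones, so we consider only deterministic policies.

### 2.2 CTP with Dependencies in Disjoint Path Graphs

**Definition 2.1.** *CTP-PATH-DEP* is the special case in which $G$ consists of $s$–$t$ paths that meet only at $s$ and $t$, and every arc of $W$ joins two edges of the same path.

As in [8], the decision problem asks whether $C^*$ exceeds a given rational number.

### 2.3 Related Work

The closest work is Zarchy's reduction from 3-SAT [8]. Its network has nodes for variables and for clauses, in the style of Cooper's hardness proof for Bayesian inference [2]. It also has three further components:

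- a chain of nodes that computes the conjunction of the clauses;
- an output node that displays the result on the first edge of the path;
- a switch node that opens the entire path with probability $1/2$.

The analysis computes posterior probabilities separately for satisfiable and unsatisfiable formulas. As written, one edge weight depends on the number of satisfying assignments; replacing that number by 1 repairs this.

We keep the overall plan of [8]: an uncertain path competes with a safe edge, and the agent sees the outcome of a test before it can see the test's inputs. Random inputs feeding deterministic tests go back to [2], and giving a constraint system one trivial solution is a standard device. Our contribution is to remove all three further components. Walking along the test edges already computes their conjunction. The spare fourth value of a two-bit color already supplies an outcome in which the path is open.

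Other hardness results concern different settings. Fried, Shimony, Benbassat and Wenner [5] prove that CTP is PSPACE-complete on general graphs, and that CTP with remote sensing is NP-hard on disjoint paths. Van Ee and Sitters [4] prove NP-hardness on disjoint paths when the distribution is a list of scenarios, a model that does not require different paths to be independent.

## 3 Theoretical Analysis

### 3.1 CTP-PATH-DEP

**Theorem 3.1.** *CTP-PATH-DEP is NP-hard. This holds even with two paths, weights in $\{0,1,2\}$, probabilities in $\{0,\frac12,1\}$, and a two-layer network of in-degree at most 4.*

**Proof outline.** We reduce from 3-coloring. The agent inspects the first part of a path for free, and then decides whether to pay a toll to continue. Paying saves 1 in exactly one outcome. It wastes 2 in one equally likely outcome for each proper coloring.

**Proof.** Let $H$ be a connected graph with $n\ge2$ vertices, and let $K$ be its number of proper colorings with the colors $1,2,3$. Deciding whether $K>0$ is NP-hard [6]. Connectivity is no restriction, because linking the components of a graph by bridges does not affect 3-colorability.

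The graph $G$ consists of two paths:

1. Path $p_1$ has, in order from $s$, one *test edge* for each edge of $H$, then a *toll edge*, then two *coin edges* for each vertex of $H$. The toll edge has weight 1 and the other edges have weight 0.
2. Path $p_2$ is a single edge of weight $L$. We will take $L=2$, and keep the letter for use in Section 3.2.

```
         test edges        toll        coin edges
p1:  s --0-- ... --0-- o ---1--- o --0-- ... --0-- t
p2:  s --------------------L---------------------- t
```

The network $W$ is as follows:

- The toll edge and $p_2$ are always open.
- The coin edges are blocked independently with probability $1/2$. Read the two coin edges of a vertex $u$ as the binary digits of a label $c(u)\in\{0,1,2,3\}$, with open meaning 0.
- The test edge of $uv$ is open exactly when $c(u)$ and $c(v)$ are **both zero, or nonzero and different**.

Each test edge has four parents, all coin edges of $p_1$, and there are no other arcs. So this is an instance of CTP-PATH-DEP, and it can be built in polynomial time. The labeling $c$ is uniform over $4^n$ possibilities and determines every status. Path $p_1$ is entirely open exactly when $c\equiv0$.

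Say that $c$ *passes* if all test edges are open.

**Lemma 3.2.** *The passing labelings are the zero labeling and the $K$ proper colorings.*

*Proof.* These labelings pass by definition. Conversely, in a passing labeling every neighbor of a vertex labeled 0 is labeled 0. Since $H$ is connected, either all labels are 0 or none is. If none is, the tests say that adjacent labels differ. ∎

**Lemma 3.3.** $\;C^*=L-4^{-n}\max\{0,\;L-1-2K\}$.

*Proof.* Fix a policy. If $c$ does not pass, the agent cannot reach the toll edge, so it pays $L$.

Until the agent crosses the toll edge or ends its trip, it sees no coin edge. Up to that moment, all passing labelings look the same to it. Hence it crosses the toll edge under all of them or under none.

If it never crosses, its cost is always $L$.

Otherwise, it pays at least 1 under the zero labeling. Under each of the $K$ proper colorings, some coin edge is blocked, so the agent must cross back and take $p_2$, paying at least $L+2$. Compared with always paying $L$, it saves at most $L-1$ once and loses at least 2 on $K$ occasions. Its expected cost is therefore at least

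$$L-4^{-n}(L-1-2K).$$

Both bounds are attained. The first is attained by taking $p_2$ at once. The second is attained by following $p_1$ and, on meeting a blocked edge, returning to take $p_2$. ∎

For $L=2$, Lemma 3.3 gives

$$
C^*=\begin{cases}2 & \text{if } K>0,\\[2pt] 2-4^{-n} & \text{if } K=0.\end{cases}
$$

Thus $H$ is 3-colorable if and only if $C^*>2-4^{-n}$. This proves the theorem. ∎

### 3.2 Optimal Actions and Exact Costs

A policy can be too large to write down, so one may ask only for its first move.

**Corollary 3.4.** *Finding the first move of an optimal policy for CTP-PATH-DEP is NP-hard.*

*Proof.* Take $L=2$, and insert at the start of $p_1$ an always open edge of weight $\delta=4^{-n-1}$. Starting along $p_2$ costs exactly 2.

If $K=0$, trying $p_1$ costs at most $2-4^{-n}+2\delta<2$ in expectation. If $K>0$, every policy starting along $p_1$ has expected cost at least $2+\delta$. Indeed, it pays at least $\delta$ on the new edge, and by the proof of Lemma 3.3 it pays at least 2 in expectation on the other edges.

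So the optimal first move is along $p_2$ exactly when $H$ is 3-colorable. ∎

**Corollary 3.5.** *Computing $C^*$ for CTP-PATH-DEP is #P-hard.*

*Proof.* Counting the proper 3-colorings of a graph is #P-complete (see [3]). The count is a product over components, so it suffices to find $K$ for connected $H$ with $n\ge2$. Take $L=2\cdot3^n+2$. Since $K\le3^n$, Lemma 3.3 gives $C^*=L-4^{-n}(L-1-2K)$, which determines $K$. ∎

## 4 Summary

### 4.1 Contributions

We proved that CTP-PATH-DEP is NP-hard using one local test and one count. The reduction needs no conjunction chain, output node or switch node, and its weights do not depend on the input. The resulting formula for $C^*$ also gives hardness of the first move and #P-hardness of the exact cost.

### 4.2 Future Work

The two costs distinguished in Theorem 3.1 differ by only $4^{-n}$. The proof therefore does not determine how well CTP-PATH-DEP can be approximated in polynomial time.
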